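# Minimax Convergence Rate of Statistical Destriping for Pushbroom-Type Images of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

***Abstract*—The destriping estimator of Carfantan and Idier is known to recover the ratios of neighboring detector gains when the number of rows $R$ grows and the number of detectors $C$ is fixed. This paper removes the restriction on $C$ and finds the rate. For independent, identically distributed gains, and under the original conditions with one law (up to sign) for all column differences, a suitable regularization parameter $\lambda$ makes the normalized log-gains converge in mean square, uniformly in $C$. Under further smoothness, moment, and along-track mixing conditions, the worst-case mean square error on wide images is of exact order $\sqrt{\lambda/R}+1/\lambda$ for $1\lesssim\lambda\ll R$. Thus, it does not vanish for constant $\lambda$, whereas $\lambda\propto R^{1/3}$ gives a root mean square error of order $R^{-1/6}$. For independent rows, Gaussian log-gains, and finite Fisher information, no estimator has a better rate on wide images. Finally, a modified criterion is proved consistent for bounded gains and offsets, under a conditional symmetry and unimodality assumption.**

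***Index Terms*—Calibration, destriping, gain measurement, minimax estimation, robust estimation.**

## I. Introduction

A PUSHBROOM instrument devotes one detector to each image column, so unequal detector responses appear as stripes. Self-calibration methods estimate these responses from the striped image alone. The number of unknowns is large, since a SPOT scene typically has as many columns as rows.

Carfantan and Idier [1] proposed a maximum *a posteriori* (MAP) gain estimator built on differences between neighboring pixels. Their main result [1, Prop. 1] states that the differences between neighboring log-gains converge in probability when $R\to\infty$ with $C$ fixed. In that regime the prior is negligible, and the problem splits into scalar location problems of the kind studied in [2], [3]. They left convergence open for affine responses. An affine method was later developed in [4], to our knowledge without a consistency result. The recent guarantees of [5] for sensor arrays concern the convergence and breakdown of an algorithm, rather than its statistical error.

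Recovering many values from noisy differences is also studied in network estimation. Along a chain, the least squares error variance grows linearly with the length [6], [7], and a prior limits this growth [8]. These results concern linear estimators and uncorrelated errors. In [1], the criterion may be nonsmooth or nonconvex, and the dependence between columns is arbitrary.

In this paper, we study the global minimizer of the criterion of [1] with no restriction on $C$ or on this dependence. We prove uniform convergence, bound the worst-case error from both sides under regularity conditions, and give a lower bound for all estimators when the rows are independent and the log-gains Gaussian. If the potential also matches the density of the pixel differences, the tuned MAP estimator is asymptotically within 12% of the minimax root mean square error on wide images.

Several ideas are borrowed. The compactness argument is Wald's [9]. Comparing a robust penalized estimator with a linear one applied to pseudo-data goes back to Huber and to Cox [10]; see [11] for rates with nonsmooth convex losses in spline smoothing. The exponent $1/3$ comes from the balance that governs first-order nonparametric smoothing [12], with the gains in the role of the noise. The main new step is a linearization that holds for nonconvex potentials, arbitrarily many unknowns, and arbitrary across-track dependence.

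Section II sets out the model. Section III contains the results for linear detectors, and Section IV treats affine detectors. Four lemmas are proved in Appendix I.

## II. Problem Statement

### A. Detector Model and MAP Estimator

The data are $y_{r,c}=\tilde g_c\,x_{r,c}>0$ for $1\le r\le R$ and $1\le c\le C$, with $C\ge2$. Let $\tilde\theta_c=\log\tilde g_c$. For a vector $\boldsymbol e$, write $\delta e_c=e_c-e_{c+1}=(\mathbf D\boldsymbol e)_c$. With $U_{r,c}=\log x_{r,c}-\log x_{r,c+1}$, we have
$$\delta\log y_{r,c}=\delta\tilde\theta_c+U_{r,c}.$$
The MAP estimator $\hat{\boldsymbol\theta}$ is any measurable global minimizer of
$$J(\boldsymbol\theta)=\sum_{r,c}\phi(\delta\theta_c-\delta\log y_{r,c})+\lambda\|\boldsymbol\theta\|^2,\qquad\lambda>0.\tag{1}$$
The potentials used in [1] are
$$\phi_2(u)=u^2,\quad\phi_1(u)=|u|,\quad\phi_{21}(u)=\sqrt{s^2+u^2}-s,\quad\phi_{20}(u)=\frac{u^2}{s^2+u^2}.$$

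The first term of (1) is unchanged when a constant is added to $\boldsymbol\theta$, so $\sum_c\hat\theta_c=0$. Since a common gain factor cannot be identified, the target is the vector $\boldsymbol\theta^*$ obtained by subtracting from $\tilde{\boldsymbol\theta}$ its average.

### B. Statistical Assumptions

The conditions of [1, Prop. 1] can be stated for a reference process $(U_r)$:

a) $\phi$ is continuous, even, and strictly increasing on $\mathbb R^+$, with $\phi(0)=0$.

b) $(U_r)$ is stationary and ergodic.

c) $U_1$ has an even density $p$, nonincreasing on $(0,\infty)$.

d) $\mathrm E\,\phi(U_1)<\infty$.

Throughout, the $\tilde\theta_c$ are independent and identically distributed (i.i.d.) and centered, with variance $\sigma^2>0$ and a finite sixth moment. This includes the Gaussian prior of [1].

*Definition 1:* A random scene is *admissible* if it is independent of the gains and if, for each $c$, the process $(U_{r,c})_r$ has the law of $(U_r)$ or of $(-U_r)$. The *worst-case error* of an estimator $\check{\boldsymbol\theta}$ is
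$$\mathcal E_{R,C}(\check{\boldsymbol\theta})=\sup\frac1C\,\mathrm E\|\check{\boldsymbol\theta}-\boldsymbol\theta^*\|^2,$$
where the supremum is over admissible scenes.

This is the logarithmic counterpart of the index $\sigma_{\mathrm E}^2$ of [1]. For the MAP estimator, replacing $\boldsymbol\theta^*$ by $\tilde{\boldsymbol\theta}$ adds exactly $\sigma^2/C$.

### C. Notation and Elementary Facts

Let $Pf=\mathrm Ef(U_1)$ and $P_Rf=R^{-1}\sum_{r\le R}f(U_r)$. For a random variable, $\|\cdot\|_k$ is the $L^k$ norm. The letter $K$ denotes constants that do not depend on $R$, $C$, $\lambda$, or the admissible scene. A *gauge* is an even function $\omega\ge0$, nondecreasing on $\mathbb R^+$ and positive away from zero.

The matrix $\mathbf D\mathbf D^t$ has eigenvalues and orthonormal eigenvectors
$$\ell_k=2-2\cos\frac{\pi k}C\ge\frac{4k^2}{C^2},\qquad v_k(c)=\sqrt{\frac2C}\sin\frac{\pi kc}C,\qquad1\le k<C.\tag{2}$$
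The vectors $\boldsymbol v_k'=\mathbf D^t\boldsymbol v_k/\sqrt{\ell_k}$ form an orthonormal basis of the zero-sum vectors.

For i.i.d. centered $b_c$ and deterministic $\boldsymbol w$, the Marcinkiewicz–Zygmund inequality gives
$$\|\langle\boldsymbol w,\boldsymbol b\rangle\|_k\le K\|\boldsymbol w\|\,\|b_1\|_k,\qquad2\le k\le6.\tag{3}$$

By Khintchine's theorem [13], condition c) makes $U_1$ a mixture of uniform variables on $[-W,W]$, with $W>0$. Conditioning on $W$ yields $\mathrm E\phi(u-U_1)=\mathrm E\phi(U_1)+\Lambda(u)$, where
$$\Lambda(u)=\mathrm E\left[\frac1{2W}\int_0^{|u|}\big(\phi(W+t)-\phi(W-t)\big)\,dt\right].\tag{4}$$
Hence $\Lambda(u)\in(0,\infty]$ for $u\ne0$, which is the contrast property used in [1].

Finally, let $\mu=\lambda/R$ and
$$F_c(u)=\frac1R\sum_r\big(\phi(u-U_{r,c})-\phi(U_{r,c})\big).$$
The error $\hat{\boldsymbol e}=\hat{\boldsymbol\theta}-\boldsymbol\theta^*$ minimizes
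$$\sum_cF_c(\delta e_c)+\mu\|\boldsymbol\theta^*+\boldsymbol e\|^2.\tag{5}$$

## III. Convergence Properties

### A. Uniform Convergence

*Proposition 1:* Assume a)–d). There is a positive sequence $\varepsilon_R\to0$, depending only on $\phi$ and the law of $(U_r)$, such that
$$\sup_{C\ge2}\mathcal E_{R,C}(\hat{\boldsymbol\theta})\to0\qquad(R\to\infty)$$
whenever $\lambda/R\to0$ and $\lambda/(R\varepsilon_R)\to\infty$. For fixed $C$, the condition $\lambda/R\to0$ alone implies $\hat{\boldsymbol\theta}\to\boldsymbol\theta^*$ almost surely.

*Proof:* Apply Lemma 1 (Appendix I-A) to $f(x,u)=\phi(u-x)-\phi(x)$ for $u\in[-\infty,\infty]$, with $\phi(\pm\infty)=\sup\phi$. Its mean is positive for every $u\neq0$, by (4) if $u$ is finite and by a) otherwise. Replace the resulting function $\omega$ by the gauge $u\mapsto\min_{|v|\ge|u|}\omega(v)$. Then
$$F_c(u)\ge\omega(u)-Z_c\quad\text{for all }u,\tag{6}$$
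where $Z_c\ge0$ tends to zero almost surely and $\mathrm EZ_c\le\varepsilon_R$ for some $\varepsilon_R\to0$.

Comparing (5) at $\hat{\boldsymbol e}$ and at zero gives
$$\frac1\mu\sum_c\omega(\delta\hat e_c)+\|\hat{\boldsymbol e}\|^2\le\frac1\mu\sum_cZ_c+2|\langle\boldsymbol\theta^*,\hat{\boldsymbol e}\rangle|.\tag{7}$$
Bound the last term by Lemma 2 (Appendix I-B), with $\boldsymbol b=\tilde{\boldsymbol\theta}$ and $\kappa=1/2$. We obtain $\mathcal E_{R,C}(\hat{\boldsymbol\theta})\le2\varepsilon_R/\mu+2\varrho(\mu)$, which proves the first claim.

Inequality (7) also implies $\sum_c\omega(\delta\hat e_c)\le\sum_cZ_c+\mu\|\boldsymbol\theta^*\|^2$. For fixed $C$, the right side tends to zero almost surely. Hence $\mathbf D\hat{\boldsymbol e}\to0$, and $\hat{\boldsymbol e}\to0$ because its sum is zero. ■

The fixed-$C$ argument is the classical one. It allows each column to have its own law and gauge, and so it contains [1, Prop. 1].

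### B. Convergence Rate

A rate requires two further conditions, in which $\psi=\phi'$ and $\psi(0)=0$:

e) $\phi(u)=\alpha|u|+\phi_0(u)$, where $\alpha\ge0$ and $\phi_0$ has a Lipschitz derivative. Moreover, $\psi>0$ on $(0,\infty)$, and $p$ is bounded if $\alpha>0$.

f) $\phi(U_1)$ and $\psi(U_1)$ have finite fourth moments, $R\operatorname{Var}(P_R\psi)$ has a positive limit $v$, and
$$\|(P_R-P)f\|_k\le KR^{-1/2}\|f(U_1)\|_k\quad\text{for }k=2,4\text{ and all }f\in L^k(p).$$

All four potentials of [1] satisfy e) when $p$ is bounded. The inequality in f) holds for independent rows and, more generally, for $\rho$-mixing sequences whose coefficients decay at any polynomial rate [14].

Under these conditions, symmetry of $p$ and dominated convergence give
$$\lim_{u\to0}\frac{\Lambda(u)}{u^2}=a,\qquad a=\alpha\,p(0^+)+\tfrac12\mathrm E\phi_0''(U_1),$$
where the first term of $a$ is absent if $\alpha=0$. Fatou's lemma in (4) shows that $a\ge\mathrm E[\psi(W)/2W]>0$. We set
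$$V=\frac v{4a^2},\qquad\nu=\frac\lambda{aR}.$$

The following is our main result.

*Proposition 2:* Assume a)–f). Let $R\to\infty$, with $\lambda$ bounded away from zero and $\lambda/R\to0$. Then, uniformly in $C\ge2$,
$$\mathcal E_{R,C}(\hat{\boldsymbol\theta})\le(1+o(1))\left(\frac{\sigma^2}4\sqrt{\frac\lambda{aR}}+\frac{aV}{4\lambda}\right).\tag{8}$$
If in addition $C\sqrt{\lambda/R}\to\infty$, as is the case for $C=R$, then
$$\mathcal E_{R,C}(\hat{\boldsymbol\theta})\ge(1-o(1))\left(\frac{\sigma^2}4\sqrt{\frac\lambda{aR}}+\frac{aV}{8\lambda}\right).\tag{9}$$
In particular, the choice $\lambda_R=a(2V/\sigma^2)^{2/3}R^{1/3}$ gives
$$\sup_{C\ge2}\mathcal E_{R,C}(\hat{\boldsymbol\theta})\le(\kappa_++o(1))\left(\frac{\sigma^4V}R\right)^{1/3},\qquad\kappa_+=\frac{3\cdot2^{1/3}}8\approx0.472.\tag{10}$$

*Proof:* Dividing $\phi$ and $\lambda$ by $a$ changes none of $\hat{\boldsymbol\theta}$, $V$, and $\nu$. We may thus assume $a=1$, so that $\mu=\nu$. Let
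$$\xi_c=\frac1{2R}\sum_r\psi(U_{r,c}),\qquad q_c(u)=u^2-2\xi_cu,\qquad B=\sqrt\nu+\frac1{R\nu}.$$
The $\xi_c$ are centered, with common variance $(V+o(1))/R$. Replacing $F_c$ by $q_c$ in (5) gives a quadratic criterion, minimized by
$$\boldsymbol e^\circ=(\mathbf D^t\mathbf D+\nu\mathbf I)^{-1}(\mathbf D^t\boldsymbol\xi-\nu\boldsymbol\theta^*).\tag{11}$$
Lemma 4 (Appendix I-D) shows that $\mathrm E\|\hat{\boldsymbol e}-\boldsymbol e^\circ\|^2/C=o(B)$, uniformly in $C$ and in the scene. The right sides of (8) and (9) are of order $B$. By the triangle inequality, it suffices to prove both bounds for $\boldsymbol e^\circ$.

Since $\boldsymbol\xi$ is independent of the gains,
$$\frac1C\mathrm E\|\boldsymbol e^\circ\|^2=\frac{\sigma^2}C\sum_k\frac{\nu^2}{(\ell_k+\nu)^2}+\frac1C\sum_k\frac{\ell_k}{(\ell_k+\nu)^2}\,\mathrm E\langle\boldsymbol\xi,\boldsymbol v_k\rangle^2.\tag{12}$$
The first term is a Riemann sum of a decreasing function. It lies between $\sigma^2(i_\nu-1/C)$ and $\sigma^2i_\nu$, where
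$$i_\nu=\frac1\pi\int_0^\pi\frac{\nu^2\,dt}{(2+\nu-2\cos t)^2}=\frac{\nu^2(2+\nu)}{(\nu^2+4\nu)^{3/2}}\sim\frac{\sqrt\nu}4.$$
Since $\ell/(\ell+\nu)^2\le1/(4\nu)$, the second term is at most $\mathrm E\|\boldsymbol\xi\|^2/(4\nu C)\le(V+o(1))/(4R\nu)$. This proves (8), and (10) follows by substitution.

If $C\sqrt\nu\to\infty$, then $1/C=o(i_\nu)$, and $k=\lceil C\sqrt\nu/\pi\rceil$ satisfies $\ell_k\sim\nu$. Consider the admissible scene $U_{r,c}=s_cU_r$, where $s_c=\pm1$ and $s_cv_k(c)=|v_k(c)|$. As $\psi$ is odd,
$$\langle\boldsymbol\xi,\boldsymbol v_k\rangle=\tfrac12(P_R\psi)\sum_c|v_k(c)|,\qquad\sum_c|v_k(c)|\ge\frac1{\max_c|v_k(c)|}\ge\sqrt{\frac C2}.$$
This single index contributes at least $(V-o(1))/(8R\nu)$ to the second term of (12), which proves (9). ■

### C. Lower Bound for All Estimators

The rate in (10) is a limit of the problem itself, for every regular density $p$.

*Proposition 3:* Let the log-gains be Gaussian. Let $(U_r)$ be i.i.d., with an absolutely continuous density $p$ satisfying c) and $I=\int p'^2/p<\infty$. If $R\to\infty$ and $C/R^{1/3}\to\infty$, then
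$$\inf_{\check{\boldsymbol\theta}}\mathcal E_{R,C}(\check{\boldsymbol\theta})\ge(\kappa_--o(1))\left(\frac{\sigma^4}{IR}\right)^{1/3},\qquad\kappa_-=2^{-4/3}\left(\frac9{\sqrt{21}}-1\right)\approx0.383,\tag{13}$$
where the infimum is over all estimators, including those that know $p$ and $\sigma$.

*Proof:* Let $L=\lceil(2\sigma^2IR)^{1/3}\rceil$ and $n=\lfloor(C-1)/L\rfloor-1$. Both tend to infinity. Take i.i.d. variables $\zeta_{r,j}$ of density $p$, and set
$$x_{r,1}=1,\qquad U_{r,c}=\zeta_{r,j}\quad\text{for }(j-1)L<c\le jL.$$
This scene is admissible, and the logarithm of each row is piecewise linear.

Let $\mathbf H$ be the $C\times n$ matrix whose columns are the hat functions $H_{c,j}=(1-|c-1-jL|/L)_+$. Then $\mathbf G=\mathbf H^t\mathbf H$ is tridiagonal Toeplitz, with diagonal $(2L^2+1)/(3L)$ and off-diagonal $(L^2-1)/(6L)$. Decompose $\tilde{\boldsymbol\theta}=\mathbf H\boldsymbol\beta+\boldsymbol\theta^\perp$ orthogonally. The vector $\boldsymbol\beta$ is Gaussian with precision matrix $\mathbf G/\sigma^2$ and is independent of $\boldsymbol\theta^\perp$.

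Reveal $\boldsymbol\theta^\perp$ to the estimator. The image is then equivalent to the observations
$$\zeta_{r,j}+(\beta_{j-1}-\beta_j)/L,$$
with $\beta_j=0$ for $j\notin\{1,\dots,n\}$. Their Fisher information matrix for $\boldsymbol\beta$ is $RI\,\mathbf T/L^2$, where $\mathbf T$ is tridiagonal with diagonal $2$ and off-diagonal $-1$.

The van Trees inequality [15] states that the error matrix $\mathrm E(\check{\boldsymbol\beta}-\boldsymbol\beta)(\check{\boldsymbol\beta}-\boldsymbol\beta)^t$ of any estimator dominates the inverse of the sum of the prior and data information matrices. Projecting $\check{\boldsymbol\theta}$ on the range of $\mathbf H$ therefore gives
$$\mathrm E\|\check{\boldsymbol\theta}-\tilde{\boldsymbol\theta}\|^2\ge\sigma^2\operatorname{tr}\left[\mathbf G\big(\mathbf G+\sigma^2RI\,\mathbf T/L^2\big)^{-1}\right].\tag{14}$$

Both $\mathbf G$ and $\mathbf T$ are diagonal in the discrete sine basis. With $t_k=\pi k/(n+1)$, their eigenvalues are $L(2+\cos t_k)/3+O(1/L)$ and $2-2\cos t_k$, respectively. Since $\sigma^2RI/L^2\sim L/2$, the trace is asymptotic to
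$$\frac n\pi\int_0^\pi\frac{2+\cos t}{5-2\cos t}\,dt=\frac n2\left(\frac9{\sqrt{21}}-1\right).$$

Centering $\check{\boldsymbol\theta}$ cannot increase its distance to $\boldsymbol\theta^*$. For a centered estimator, $\mathrm E\|\check{\boldsymbol\theta}-\boldsymbol\theta^*\|^2=\mathrm E\|\check{\boldsymbol\theta}-\tilde{\boldsymbol\theta}\|^2-\sigma^2$. Dividing (14) by $C\sim nL$ gives (13). ■

*Corollary 1:* Under a)–f) and the assumptions of Proposition 3, the minimax error is of exact order $R^{-1/3}$, and the MAP estimator with $\lambda=\lambda_R$ attains this order. If moreover $p\propto\exp(-\phi/T)$ for some $T>0$, then
$$\lambda_R=\frac T{2\sigma^2}(4\sigma^2IR)^{1/3}\quad\text{and}\quad\limsup\left(\frac{\mathcal E_{R,C}(\hat{\boldsymbol\theta})}{\inf_{\check{\boldsymbol\theta}}\mathcal E_{R,C}(\check{\boldsymbol\theta})}\right)^{1/2}\le\sqrt{\frac{\kappa_+}{\kappa_-}}<1.12.$$

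*Proof:* The first claim follows from (10) and (13). In the matched case, $\psi=-Tp'/p$. Hence $v=T^2I$, and integration by parts gives $2a=-\int\psi p'=TI$. Thus $V=1/I$, and the same two bounds give the second claim. ■

The matched case covers Gaussian, Laplace, and hyperbolic differences, with $\phi_2$, $\phi_1$, and $\phi_{21}$, respectively.

### D. Practical Considerations

The Bayesian derivation in [1] leads to $\lambda=T/(2\sigma^2)$, which does not depend on $R$. By (9), the worst-case error on square images then stays bounded away from zero. Corollary 1 gives a correcting factor, $(4\sigma^2IR)^{1/3}$.

The results are worst-case statements over a class that constrains only the pixel differences. Faster rates are possible in smaller classes. For instance, if the rows are independent and the log-radiances have a common mean and bounded variance, column averages have a root mean square error of order $R^{-1/2}$. The constant then involves the full dynamics of the scene rather than its local differences.

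In [1, Table I], going from $3000$ to $10\,000$ rows multiplies $\sigma_{\mathrm E}$ by a factor between $0.80$ and $0.83$ for the three edge-preserving potentials at their recommended settings. For comparison, $0.3^{1/6}\approx0.82$ and $0.3^{1/2}\approx0.55$. This agreement is only suggestive, since the table involves two image lengths and $\lambda$ was not retuned between them.

## IV. Affine Detector Responses

Now let $y_{r,c}=\tilde g_cx_{r,c}+\tilde o_c$. Differences between corrected pixels can be made small simply by overestimating all gains. To prevent this, we rescale each difference by the geometric mean of the two gains:
$$J_{\mathrm{aff}}(\boldsymbol g,\boldsymbol o)=\sum_{r,c}\phi\left(\sqrt{g_cg_{c+1}}\left[\frac{y_{r,c}-o_c}{g_c}-\frac{y_{r,c+1}-o_{c+1}}{g_{c+1}}\right]\right)+\lambda\sum_c\big(\log^2g_c+o_c^2\big).$$
For $\phi_2$ and two columns, this is the normalization of geometric mean regression [16]. Fix $A>0$, and let $(\hat{\boldsymbol g},\hat{\boldsymbol o})$ be a measurable global minimizer subject to $|\log g_c|\le A$ and $|o_c|\le A$.

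*Proposition 4:* Assume a) and the following:

g) The pairs $(\log\tilde g_c,\tilde o_c)$ are i.i.d. in $[-A,A]^2$, with independent centered components.

h) For each $c$, the process $(x_{r,c}-x_{r,c+1},\,x_{r,c}+x_{r,c+1})_r$ has the law of a fixed stationary ergodic process $(U_r,S_r)$.

i) The conditional law of $U_1$ given $S_1$ satisfies c), and $\mathrm E\phi(\mathrm e^AU_1)<\infty$.

Then there is a positive sequence $\varepsilon_R\to0$ such that, if $\lambda/R\to0$ and $\lambda/(R\varepsilon_R)\to\infty$,
$$\frac1C\sum_c\mathrm E\left[\log^2\frac{\hat g_c}{\tilde g_c}+(\hat o_c-\tilde o_c)^2\right]\le o(1)+\frac KC,\tag{15}$$
where $o(1)$ tends to zero as $R\to\infty$, uniformly in $C$. For fixed $C$ and $\lambda/R\to0$, the slopes and intercepts that relate the corrected columns to the scene become equal across columns, almost surely.

*Proof:* Let $e_c=\log(\hat g_c/\tilde g_c)$ and $m_c=(\hat o_c-\tilde o_c)/\hat g_c$, so that the corrected pixel is $\exp(-e_c)x_{r,c}-m_c$. Define
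$$\tau_c=(\bar g,t,b)=\left(\sqrt{\tilde g_c\tilde g_{c+1}},\ \ \frac{\delta e_c}2,\ \ \exp\Big(\frac{e_c+e_{c+1}}2\Big)\delta m_c\right),$$
which ranges over a fixed compact box with $\mathrm e^{-A}\le\bar g\le\mathrm e^A$. Let $U$ and $S$ be the difference and the sum of two neighboring radiances. The corresponding term of $J_{\mathrm{aff}}$, minus its value at the true parameters, is
$$f(U,S,\tau_c)=\phi\big(\bar g(U\cosh t-S\sinh t-b)\big)-\phi(\bar gU)\ge-\phi(\mathrm e^AU).$$

Applying (4) conditionally on $S$, and then a), gives
$$\mathrm E\phi\big(\bar g(U\cosh t-S\sinh t-b)\big)\ge\mathrm E\phi(\bar gU\cosh t)\ge\mathrm E\phi(\bar gU).$$
The second inequality is strict if $t\ne0$. The first is strict if $t=0$ and $b\ne0$. Lemma 1 thus provides a continuous function $\omega$, positive for $(t,b)\ne(0,0)$, and variables $Z_c$ as in (6), such that the average of $f$ over the rows is at least $\omega(\tau_c)-Z_c$.

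Comparison with the true parameters gives $\sum_c\omega(\tau_c)\le\sum_cZ_c+2\mu CA^2$. For fixed $C$, it follows that $\delta e_c\to0$ and $\delta m_c\to0$ almost surely, which is the last claim.

For (15), let $n_c=(\hat o_c-\tilde o_c)/\tilde g_c=\exp(e_c)m_c$. Boundedness gives $|\delta e_c|+|\delta n_c|\le K_0(|t|+|b|)$ for some constant $K_0$. Hence $\omega(\tau_c)\ge\omega_1(\delta e_c)+\omega_1(\delta n_c)$ for the gauge
$$\omega_1(u)=\tfrac12\min\{\omega(\tau):K_0(|t|+|b|)\ge|u|\},\qquad\min\emptyset=1.$$
Put $\kappa=\mathrm e^{-2A}/4$ and $w_c=\tilde g_c\tilde o_c$. Expanding the penalty in the same comparison yields
$$\frac1\mu\sum_c\big(\omega_1(\delta e_c)+\omega_1(\delta n_c)\big)+4\kappa\big(\|\boldsymbol e\|^2+\|\boldsymbol n\|^2\big)\le\frac1\mu\sum_cZ_c+2|\langle\tilde{\boldsymbol\theta},\boldsymbol e\rangle|+2|\langle\boldsymbol w,\boldsymbol n\rangle|.$$

Both $\tilde{\boldsymbol\theta}$ and $\boldsymbol w$ have bounded, centered, i.i.d. entries, so Lemma 2 applies once their averages are subtracted. The average $\bar w$ contributes at most $\kappa\|\boldsymbol n\|^2+C\bar w^2/\kappa$, with $\mathrm E[C\bar w^2]\le K$, and likewise for $\tilde{\boldsymbol\theta}$. Therefore,
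$$2\kappa\,\mathrm E\big(\|\boldsymbol e\|^2+\|\boldsymbol n\|^2\big)\le C\varepsilon_R/\mu+2C\varrho(\mu)+K.$$
Since $|\hat o_c-\tilde o_c|\le\mathrm e^A|n_c|$, this proves (15). ■

## V. Conclusion and Perspectives

With i.i.d. gains and suitable regularization, the estimator of [1] converges uniformly in the number of detectors. Under the conditions of Proposition 2, a parameter of order $R^{1/3}$ gives a root mean square error of order at most $R^{-1/6}$. Under those of Proposition 3, this order cannot be improved. A rescaled criterion answers the convergence question raised in [1] for affine detectors, under conditions g)–i).

Several questions remain open. In the matched case, the minimax constant is only located between $\kappa_-$ and $\kappa_+$. No rate is proved for affine detectors, and no data-driven choice of $\lambda$ is analyzed. Finally, the results concern global minimizers, which a descent algorithm may miss when the criterion is nonconvex.

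## Appendix I

### A. A One-Sided Uniform Ergodic Bound

The following is a form of Wald's argument [9]. Here, $P$ and $P_R$ refer to any stationary ergodic sequence.

*Lemma 1:* Let $f(x,\tau)\in(-\infty,\infty]$ be measurable in $x$ and continuous in $\tau$, where $\tau$ ranges over a compact metric space. Assume that $f(x,\tau)\ge-\Phi(x)$ for an integrable $\Phi\ge0$, and that $\Lambda(\tau)=Pf(\cdot,\tau)\ge0$. Then there is a continuous function $\omega$ with values in $[0,1]$, positive wherever $\Lambda$ is, with the following property. For each $\epsilon>0$, there are finitely many functions $f_j\ge-\Phi$, each bounded above, such that for all $R$
$$Z:=\sup_\tau\big(\omega(\tau)-P_Rf(\cdot,\tau)\big)_+\le\epsilon+\max_j|(P_R-P)f_j|.\tag{16}$$
In particular, $Z\to0$ almost surely and in mean.

*Proof:* By Fatou's lemma, $\Lambda$ is lower semicontinuous. Hence
$$\omega(\tau)=\min\Big\{1,\ \inf_{\tau'}\big[\Lambda(\tau')+\operatorname{dist}(\tau,\tau')\big]\Big\}$$
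is positive wherever $\Lambda$ is. It is also 1-Lipschitz and at most $\Lambda$.

Let $f_{\tau,n}(x)$ be the minimum of $n$ and of the infimum of $f(x,\cdot)$ on the open ball of radius $1/n$ around $\tau$. These functions increase to $f(\cdot,\tau)$. By monotone convergence, $Pf_{\tau,n}\ge\omega(\tau)-\epsilon/2$ for some $n\ge2/\epsilon$. Every $\tau'$ in the corresponding ball satisfies
$$P_Rf(\cdot,\tau')\ge P_Rf_{\tau,n}\ge\omega(\tau')-\epsilon-|(P_R-P)f_{\tau,n}|.$$
A finite subcover gives (16), and the ergodic theorem gives the last claim. ■

### B. Correlation With a Slowly Varying Vector

*Lemma 2:* Let the $b_c$ be i.i.d. and centered, with a finite fourth moment and average $\bar b$. Let $\omega$ be a gauge and $\kappa>0$. For every $C$ and $\mu>0$, there is a random variable $N$ such that, for all $\boldsymbol e\in\mathbb R^C$,
$$2|\langle\boldsymbol b-\bar b\mathbf 1,\boldsymbol e\rangle|\le\kappa\|\boldsymbol e\|^2+\frac1\mu\sum_c\omega(\delta e_c)+N.$$
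Moreover, $\mathrm EN\le C\varrho(\mu)$, where $\varrho$ does not depend on $C$ and $\varrho(\mu)\to0$ as $\mu\to0$.

*Proof:* For $\ell>0$, write $\boldsymbol b-\bar b\mathbf 1=\boldsymbol b'+\mathbf D^t\boldsymbol w$, with
$$\boldsymbol b'=\sum_{\ell_k\le\ell}\langle\boldsymbol b,\boldsymbol v_k'\rangle\boldsymbol v_k',\qquad\boldsymbol w=\sum_{\ell_k>\ell}\ell_k^{-1/2}\langle\boldsymbol b,\boldsymbol v_k'\rangle\boldsymbol v_k.$$
By (2), $\mathrm E\|\boldsymbol b'\|^2\le KC\sqrt\ell$. The map $\boldsymbol b\mapsto\boldsymbol w$ has norm at most $\ell^{-1/2}$, so (3) gives $\|w_c\|_4\le K\ell^{-1/2}$.

First, $2|\langle\boldsymbol b',\boldsymbol e\rangle|\le\kappa\|\boldsymbol e\|^2/2+2\|\boldsymbol b'\|^2/\kappa$. Second, separating the cases $|u|\le\ell$ and $|u|>\ell$ shows that
$$2|w_cu|\le\frac{\kappa u^2}8+\frac{\omega(u)}\mu+2\ell|w_c|+\left(\frac{8w_c^2}\kappa-\frac{\omega(\ell)}\mu\right)_+.$$
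Take $u=\delta e_c$ and sum over $c$. Using $\|\mathbf D\boldsymbol e\|^2\le4\|\boldsymbol e\|^2$ and $(x-y)_+\le x^2/y$ for $y>0$, we obtain the stated inequality with
$$\frac{\mathrm EN}C\le K\left(\sqrt\ell+\frac\mu{\ell^2\omega(\ell)}\right).$$
It remains to let $\ell$ tend to zero slowly enough with $\mu$. ■

### C. Quadratic Approximation of One Column Term

The last two lemmas use the assumptions of Proposition 2 and the notation of its proof, with $a=1$. Constants that depend on $\eta$ are written $K_\eta$.

*Lemma 3:* For each $\eta\in(0,1/4]$, there are constants $u_0,\gamma>0$ and random variables $Y_c\ge0$, with $\mathrm EY_c\le\eta/R$ for $R\ge K_\eta$, such that
$$|F_c(u)-q_c(u)|\le\eta u^2+Y_c\qquad(|u|\le u_0),\tag{17}$$
$$\gamma-Y_c\le F_c(u)\le q_c(u)+K_\eta u^4\qquad(|u|>u_0).\tag{18}$$

*Proof:* Changing the sign of a column amounts to changing that of $u$, so we may work with $(U_r)$. Let $\rho_u(x)=\phi(u-x)-\phi(x)+u\psi(x)$. Then $P\rho_u=\Lambda(u)$ and $F_c(u)-q_c(u)=P_R\rho_u-u^2$. By e), the map $u\mapsto\rho_u(x)$ vanishes at zero and is Lipschitz on $[-d,d]$, with constant
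$$\Psi_d(x)=Kd+2\alpha\mathbf 1\{|x|\le d\}.$$
In particular, $|\rho_u|\le K(u^2+|u|)$, which gives the upper bound in (18) for any fixed $u_0$. For $d\le1$, both $P\Psi_d$ and $P\Psi_d^2$ are at most $Kd$.

Fix an integer $n\geq1$ and $u_0\le1$. For $d=2^{-j}u_0$ with $j\ge0$, let
$$\Xi_d=\max_{|i|\le n}|(P_R-P)\rho_{id/n}|+d\,|(P_R-P)\Psi_d|.$$
Since $|\rho_{id/n}|\le d\Psi_d$, condition f) gives $\mathrm E\,\Xi_d^2\le Knd^3/R$. For $d/2<|u|\le d$, comparison with the nearest point $id/n$ yields
$$|(P_R-P)\rho_u|\le\Xi_d+\frac{2d}nP\Psi_d\le\frac{Ku^2}n+\frac{n\,\Xi_d^2}{d^2},$$
where we used $\Xi_d\le d^2/n+n\Xi_d^2/d^2$.

The sum $Y'=\sum_dn\Xi_d^2/d^2$ has mean at most $Kn^2u_0/R$. Choose $n$ so that $K/n\le\eta/2$. Then choose $u_0$ so that $\mathrm EY'\le\eta/(2R)$ and $|\Lambda(u)-u^2|\le\eta u^2/2$ on $[-u_0,u_0]$. This gives (17) with $Y'$.

Finally, let $\gamma=\omega(u_0)/3$, with the gauge of (6). Apply (16) with $\epsilon=\gamma$, and call $\Xi$ the maximum on its right side. By f), $\mathrm E\,\Xi^4\le K_\eta/R^2$. For $|u|>u_0$,
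$$F_c(u)\ge2\gamma-\Xi\ge\gamma-\Xi^4/\gamma^3.$$
The variable $Y_c=Y'+\Xi^4/\gamma^3$ has the required properties. ■

### D. Linearization of the MAP Estimator

When $C$ is unrestricted, some differences $\delta\hat e_c$ may fall outside the range of (17). A bounded potential charges only a bounded cost for them, however large they are. The proof handles them by clipping the error.

*Lemma 4:* $\mathrm E\|\hat{\boldsymbol e}-\boldsymbol e^\circ\|^2/(CB)\to0$, uniformly in $C$ and in the admissible scene.

*Proof:* We may assume $\nu\le1$. Let
$$\boldsymbol\theta^\circ=\boldsymbol\theta^*+\boldsymbol e^\circ,\qquad\boldsymbol u^\circ=\mathbf D\boldsymbol e^\circ,\qquad\boldsymbol z=\boldsymbol\xi-\boldsymbol u^\circ,\qquad M=\nu^{-1/6}.$$
With $\mathbf S=\nu(\mathbf D\mathbf D^t+\nu\mathbf I)^{-1}$, equation (11) gives
$$\mathbf D^t\boldsymbol z=\nu\boldsymbol\theta^\circ,\qquad\boldsymbol z=\mathbf S(\mathbf D\tilde{\boldsymbol\theta}+\boldsymbol\xi).\tag{19}$$

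*1) Moments of the linear solution.* We have $\mathbf D\mathbf D^t=2\mathbf I-\mathbf N$, where $\mathbf N$ is nonnegative with row sums at most two. The Neumann series shows that $\mathbf S$ is nonnegative with row sums at most one. By f) and Minkowski's inequality, $\boldsymbol w=\mathbf S\boldsymbol\xi$ satisfies $\|w_c\|_4\le K/\sqrt R$, whatever the dependence between columns.

By (2), the squared norm of any row of $\mathbf S\mathbf D$ is at most
$$\frac2C\sum_k\frac{\nu^2\ell_k}{(\ell_k+\nu)^2}\le2\nu^2\int_0^\infty\frac{dx}{4x^2+\nu}=\frac\pi2\nu^{3/2}.$$
Together with (3), this gives
$$\|z_c\|_4^2+\|u_c^\circ\|_4^2\le K(\nu^{3/2}+1/R)=K\nu B.\tag{20}$$

Next, write $\boldsymbol\theta^\circ=\boldsymbol\theta'+\boldsymbol\theta''$, with $\boldsymbol\theta'=\nu^{-1}\mathbf D^t\mathbf S\mathbf D\tilde{\boldsymbol\theta}$ and $\boldsymbol\theta''=\nu^{-1}\mathbf D^t\boldsymbol w$. The matrix defining $\boldsymbol\theta'$ has norm at most one, so $\|\theta_c'\|_6\le K$ by (3).

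To bound $\boldsymbol\theta''$, set $w_0=w_C=0$ and extend $\boldsymbol w$ to an odd $2C$-periodic sequence. Since $\mathbf D\mathbf D^t\boldsymbol w=\nu(\boldsymbol\xi-\boldsymbol w)$, all its second differences have $L^4$ norm at most $K\nu/\sqrt R$. The discrete Taylor formula over $n$ steps then gives
$$\|w_{c+1}-w_c\|_4\le K(1/n+n\nu)/\sqrt R.$$
Taking $n=\lceil\nu^{-1/2}\rceil$ yields $\|\theta_c''\|_4^2\le K/(R\nu)\le KB$. Consequently, $\Theta_c=(\theta_c^\circ)^2\mathbf 1\{|\theta_c^\circ|>M/8\}$ satisfies
$$\mathrm E\,\Theta_c\le K\,\mathrm E\left[\frac{(\theta_c')^6}{M^4}+\frac{(\theta_c'')^4}{M^2}\right]\le K\big(\nu^{2/3}+\nu^{1/3}B^2\big).\tag{21}$$

*2) Comparison of the two solutions.* Write $\boldsymbol h=\hat{\boldsymbol e}-\boldsymbol e^\circ=\boldsymbol h^\flat+\boldsymbol h^\sharp$, where $h_c^\flat$ is $h_c$ clipped to $[-M,M]$. Compare (5) at $\hat{\boldsymbol e}$ and at $\boldsymbol e^\circ$. By (19), $\nu\langle\boldsymbol\theta^\circ,\boldsymbol h^\flat\rangle=\langle\boldsymbol z,\mathbf D\boldsymbol h^\flat\rangle$, so
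$$\nu\|\boldsymbol h\|^2+2\nu\langle\boldsymbol\theta^\circ,\boldsymbol h^\sharp\rangle+\sum_c\Gamma_c\le0,\tag{22}$$
where $\Gamma_c=F_c(\delta\hat e_c)-F_c(u_c^\circ)+2z_c\,\delta h_c^\flat$. Lemma 3 gives, for any value of $u_c^\circ$,
$$F_c(u_c^\circ)\le q_c(u_c^\circ)+\eta(u_c^\circ)^2+Y_c+K_\eta(u_c^\circ)^4.$$
Let $\Delta_c=3\eta(u_c^\circ)^2+2Y_c+K_\eta(u_c^\circ)^4$. There are two cases.

Suppose that $|\delta\hat e_c|\le u_0$. We have $q_c(\delta\hat e_c)-q_c(u_c^\circ)=(\delta h_c)^2-2z_c\delta h_c$ and $(\delta\hat e_c)^2\le2(\delta h_c)^2+2(u_c^\circ)^2$. By (17),
$$\Gamma_c\ge(1-2\eta)(\delta h_c)^2-2z_c\,\delta h_c^\sharp-\Delta_c.$$
Let $\chi_c$ be the indicator of $\max(|h_c|,|h_{c+1}|)>M$. Since $|\delta h_c^\sharp|\le\chi_c|\delta h_c|$ and $\eta\le1/4$, we get $\Gamma_c\ge-2z_c^2\chi_c-\Delta_c$. Moreover,
$$2z_c^2\chi_c\le\frac{\nu M^2\chi_c}8+\frac{8z_c^4}{\nu M^2}\le\frac\nu8\big(h_c^2+h_{c+1}^2\big)+8M^4z_c^4.$$

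Suppose instead that $|\delta\hat e_c|>u_0$. We have $q_c(u_c^\circ)=-(u_c^\circ)^2-2z_cu_c^\circ\le z_c^2$ and $|\delta h_c^\flat|\le2M$. By (18),
$$\Gamma_c\ge\gamma-z_c^2-4M|z_c|-\Delta_c\ge-K_\eta M^4z_c^4-\Delta_c,$$
because $M\ge1$ and $x^2+4x\le\gamma+K_\eta x^4$ for $x\ge0$.

In both cases,
$$\Gamma_c\ge-\frac\nu8\big(h_c^2+h_{c+1}^2\big)-K_\eta M^4z_c^4-\Delta_c.\tag{23}$$

*3) Conclusion.* We have $|h_c^\sharp|\le|h_c|\mathbf 1\{|h_c|>M\}$. Separating the cases $|\theta_c^\circ|\le M/8$ and $|\theta_c^\circ|>M/8$ therefore gives $2|\theta_c^\circ h_c^\sharp|\le h_c^2/4+4\Theta_c$. Inserting this bound and (23) into (22), we obtain
$$\frac\nu2\|\boldsymbol h\|^2\le\sum_c\big(\Delta_c+K_\eta M^4z_c^4\big)+4\nu\sum_c\Theta_c.$$
Take expectations, and use (20), (21), $\mathrm EY_c\le\eta/R\le\eta\nu B$, and $B\ge\sqrt\nu$. For $R\ge K_\eta$,
$$\frac{\mathrm E\|\boldsymbol h\|^2}{CB}\le K\eta+K_\eta\nu^{1/3}B+K\nu^{1/6}.$$
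Here $\nu\to0$, and $B$ is bounded because $\lambda$ is bounded away from zero. Since $\eta$ is arbitrary, the lemma follows. ■
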